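# A Topological Stability Criterion for Semivectorial Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks exactly when an optimistic semivectorial bilevel program is stable. The data are continuous, the feasible sets are compact, and the leader's feasible set is fixed. We first compute the upper limit of the optimal value under arbitrary perturbations. For perturbations that keep the lower level convex, we then bound this limit by a minimax value over continuous response rules. The bound is exact if the lower level is scalar, or polyhedral, or has analytic objectives whose constancy space has constant dimension. It is also exact for the epigraph form of every convex lower level. In these cases we obtain necessary and sufficient conditions for the stability of the value and of the leader's solutions. Finally, for semialgebraic programs of these types with $m$ leader variables and $p$ follower objectives, stability of the value under convex perturbations is decidable if and only if $m+p\le2$.

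## 1. Introduction.

In a bilevel program a leader moves first, and a follower answers by solving an optimization problem [6]. The program is called semivectorial when the follower has several objectives. Bonnel and Morgan [4] gave a penalty method for this model, Dempe et al. [7] derived optimality conditions, and Dempe and Mehlitz [8] compared it with its scalarization.

Li, Tang, Huang and Yang [11] studied its stability along a parametric family. They obtained upper semicontinuity of the leader's value from conditions that make the follower's (weakly) efficient solution mapping lower semicontinuous at every leader decision. They left the lower semicontinuity of the leader's solution mapping open. For a scalar follower, Lignola and Morgan [12, 13] gave sufficient conditions and regularizations, Beck et al. [2] exhibited severe instability, and Royset [17] constructed a stable lifted formulation. We know of no necessary and sufficient condition for stability of the original problem within the class of convex followers.

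We therefore ask: *if the follower stays convex, can the leader's problem be stable although every optimal response can be destroyed by a perturbation, and what decides this?* It can, and the deciding condition is topological. Our results are the following.

1. Under convex perturbations, the upper limit of the leader's value is at most a minimax value $\theta_c$ over continuous response rules. Equality holds under Assumption 3.1, which covers the cases listed in the abstract. The value $\theta_c$ can be strictly smaller than the upper limit $\theta_a$ under arbitrary perturbations.
2. Under the same assumption, the limits of perturbed optimal leader decisions form exactly one sublevel set. This characterizes the lower semicontinuity asked about in [11], when it is required for all convex perturbations. The analogue for arbitrary perturbations does not need the assumption.
3. For semialgebraic convex programs satisfying the assumption, stability of the value is decidable when $m+p\le2$. When $m+p\ge3$ it is undecidable, even for a linear follower of fixed dimension and a fixed convex piecewise linear leader objective.

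Several ideas come from earlier work. Stable points and stable sets of multiobjective programs under arbitrary perturbations were studied by Yu [21] and by Xiang and Zhou [20]. Our formula for $\theta_a$ is an elementary relative of their results, and uses Molodtsov's perturbation (see [14]). Approximate continuous selections go back to Cellina [5], and continuous parametrizations of Pareto sets are known for strongly convex problems [10]. The closest precedent for the third result is due to Franek and Krčál [9], who related robust solvability of equations to an undecidable extension problem for maps into spheres. Our reduction uses the fundamental group instead. In contrast, the value of a polynomial bilevel program is computable by quantifier elimination, although it is $\Sigma_2^p$-hard [3]. The main difficulty here is to build a convex follower whose entire weakly efficient set follows a prescribed rule.

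Section 2 fixes the notation. Section 3 compares response rules with the solution mappings of perturbed followers. Section 4 treats the values, the solutions and decidability, and Section 5 concludes.

## 2. Preliminaries.

For $z,w\in\mathbb R^p$, we write $z\preceq w$ if $z_i\le w_i$ for all $i$, and $z\prec w$ if $z_i<w_i$ for all $i$. Let $e=(1,\dots,1)^\top$ and let $\Delta_p$ be the unit simplex in $\mathbb R^p$. The open $\delta$-neighborhood of a set $A$ is $A_{+\delta}$, and $d_H$ is the Hausdorff distance.

### 2.1. Semivectorial bilevel program.

Fix a nonempty compact set $X\subset\mathbb R^m$. We allow $m=0$, which gives optimization over an efficient set. A *program* is a triple $P=(F,f,K)$ such that

- $F:X\times\mathbb R^n\to\mathbb R$ and $f:X\times\mathbb R^n\to\mathbb R^p$ are continuous;
- $K:X\rightrightarrows\mathbb R^n$ has nonempty compact values and is continuous for $d_H$.

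We call $P$ *convex* if all sets $K(x)$ and all functions $f_i(x,\cdot)$ are convex. No convexity is asked of $F$. Throughout, $Y$ is a closed ball containing every $K(x)_{+1}$.

The follower minimizes $f(x,\cdot)$ over $K(x)$. A point $y\in K(x)$ is *efficient* if no $y'\in K(x)$ has $f(x,y')\preceq f(x,y)$ and $f(x,y')\ne f(x,y)$. It is *weakly efficient* if no $y'\in K(x)$ has $f(x,y')\prec f(x,y)$. These points form the sets $E(x)\subset WE(x)$. Following [11], put $N(x)=f(x,K(x))$, $M(x)=f(x,E(x))$ and

$$\eta(x)=\inf_{y\in E(x)}F(x,y),\qquad \theta(P)=\inf_X\eta,\qquad \Omega(P)=\{x\mid\eta(x)=\theta(P)\}.$$

Replacing $E$ by $WE$ defines $\bar\eta$, $\bar\theta(P)$ and $\bar\Omega(P)$. Clearly $\bar\theta\le\theta$.

### 2.2. Basic definitions.

**Definition 2.1.** For programs $P$ and $P'=(F',f',K')$, let

$$d(P',P)=\max\Big\{\max_{x\in X}d_H(K'(x),K(x)),\ \max_{\operatorname{gph}K'}\|f'-f\|_\infty,\ \max_{\operatorname{gph}K'}|F'-F|\Big\}.$$

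We write $P_k\to P$ if $d(P_k,P)\to0$. The program $P$ is *stable* in a class of programs if $\theta(P_k)\to\theta(P)$ whenever $P_k\to P$ in that class.

For a family $P(t)$ with jointly continuous data, $t_k\to\hat t$ implies $P(t_k)\to P(\hat t)$. Objects belonging to $P_k$ or $P'$ carry the same index or prime.

**Definition 2.2.** A set-valued mapping $\Xi$ has *closed graph* at $a$ if $a_k\to a$, $b_k\in\Xi(a_k)$ and $b_k\to b$ imply $b\in\Xi(a)$. It is *lower semicontinuous* (l.s.c.) at $a$ if $a_k\to a$ and $b\in\Xi(a)$ imply $\operatorname{dist}(b,\Xi(a_k))\to0$.

We regard $w\in\mathbb R^p$ as a target for the follower, and set

$$L(x,w)=\{y\in K(x)\mid f(x,y)\preceq w\},\qquad D=\{(x,w)\mid L(x,w)\ne\emptyset\}.$$

**Definition 2.3.** For $\epsilon>0$, an *$\epsilon$-rule* is a continuous map $\sigma:D\to\mathbb R^n$ with $\sigma(x,w)\in L(x,w+\epsilon e)$ on $D$. Its *range* is $R(\sigma)=\{(x,\sigma(x,w))\mid(x,w)\in D\}$. We define

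$$\theta_a=\inf_{(x,w)\in D}\ \max_{y\in L(x,w)}F(x,y),\tag{1}$$

$$v_\epsilon=\sup_{\epsilon\text{-rules }\sigma}\ \inf_{(x,w)\in D}F(x,\sigma(x,w)),\qquad \theta_c=\inf_{\epsilon>0}v_\epsilon=\lim_{\epsilon\downarrow0}v_\epsilon.\tag{2}$$

In both formulas the leader picks a decision and an attainable target, and an adversary picks the way of reaching the target. In (2) the adversary must do so continuously.

## 3. Solution mappings of perturbed multiobjective programs.

We begin with some standard facts.

**Lemma 3.1.** *Let $P$ be a program.*

(i) *Each nonempty set $L(x,w)$ meets $E(x)$.*

(ii) *If $P_k\to P$, $y_k\in WE_k(x_k)$ and $(x_k,y_k)\to(x,y)$, then $y\in WE(x)$. Hence $\operatorname{gph}WE$ is compact, $\bar\Omega(P)\neq\emptyset$, and $\liminf\bar\theta(P_k)\ge\bar\theta(P)$.*

(iii) *If $y_0\in WE(x_0)$ and $\delta>0$, then $y_0$ is efficient at $x_0$ for the objective $f+\delta\|y-y_0\|^2e$.*

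(iv) *If $P$ is convex, then every $y\in WE(x)$ minimizes $\lambda^\top f(x,\cdot)$ over $K(x)$ for some $\lambda\in\Delta_p$.*

*Proof.* For (i), minimize $\sum_if_i(x,\cdot)$ over $L(x,w)$. For (ii), a point $y'\in K(x)$ with $f(x,y')\prec f(x,y)$ would be a limit of points of $K_k(x_k)$, and these would strictly dominate $y_k$ for large $k$. For (iii), a feasible $y\neq y_0$ that is at least as good as $y_0$ for the new objective would satisfy $f(x_0,y)\prec f(x_0,y_0)$. For (iv), separate the convex sets $N(x)+\mathbb R^p_+$ and $\{z\mid z\prec f(x,y)\}$. ∎

The next theorem shows that the efficient solutions of any nearby convex follower come close to the whole range of some rule.

**Theorem 3.2.** *Let $P_k\to P$, where all the programs are convex, and let $\epsilon,\delta>0$. For every large $k$ there is an $\epsilon$-rule $\sigma_k$ of $P$ with $R(\sigma_k)\subset(\operatorname{gph}E_k)_{+\delta}$.*

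*Proof.* For $\gamma_k>0$, each weakly efficient point of $f_k+\gamma_k(\sum_if_{k,i})e$ over $K_k(x)$ belongs to $E_k(x)$. Put

$$g_k=f_k+\gamma_k\Big(\sum_if_{k,i}\Big)e+\gamma_k'\|y\|^2e.$$

Choose first $\gamma_k>0$ and then $\gamma_k'>0$ small. We can arrange that $\|g_k-f_k\|_\infty\le1/k$ on $\operatorname{gph}K_k$. By Lemma 3.1(ii), we can also arrange that the weakly efficient graph of $(g_k,K_k)$ lies in $(\operatorname{gph}E_k)_{+1/k}$.

Using the scalarization of [15], define

$$s_k(x,w)=\operatorname*{argmin}_{y\in K_k(x)}\ \max_i\,\big(g_{k,i}(x,y)-w_i\big).$$

The minimizer is unique by strict convexity, so it is continuous by Berge's theorem. It is weakly efficient for $g_k$. Let $\sigma_k(x,w)$ be the metric projection of $s_k(x,w)$ onto $K(x)$. Then $\sigma_k$ is continuous and $\|\sigma_k-s_k\|\le d(P_k,P)$. This gives the required inclusion for large $k$.

For $(x,w)\in D$, some point of $K_k(x)$ lies within $d(P_k,P)$ of $L(x,w)$. Since $f$ is uniformly continuous on $X\times Y$, comparison with this point gives $g_k(x,s_k(x,w))\preceq w+o(1)e$ uniformly on $D$. Hence $f(x,\sigma_k(x,w))\preceq w+o(1)e$ uniformly on $D$, and $\sigma_k$ is an $\epsilon$-rule for large $k$. ∎

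In particular, a convex program has $\epsilon$-rules for every $\epsilon>0$. For the converse of Theorem 3.2 we introduce the *constancy space*

$$Z(x)=\{v\in\mathbb R^n\mid f(x,y+tv)=f(x,y)\text{ for all }y\in\mathbb R^n,\ t\in\mathbb R\},$$

which is a linear subspace, and the following assumption.

**Assumption 3.1.** The program $P$ is convex, and at least one of the following holds:

(A) every $f_i(x,\cdot)$ is real analytic, and $\dim Z(x)$ does not depend on $x$;

(B) $L$ is l.s.c. relative to $D$;

(C) $p=1$.

**Remark 1.** Condition (A) holds for linear, convex quadratic or other analytic convex objectives that do not depend on $x$, with any convex constraints $K(x)$. Condition (B) holds for a *polyhedral* lower level, where $\operatorname{gph}K$ is a polytope and each $f_i$ is a maximum of finitely many affine functions of $(x,y)$. Indeed, a mapping whose graph is a convex polyhedron is Lipschitz on its domain [19].

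**Remark 2.** Every convex program has an *epigraph form* that satisfies (A). Choose $\beta$ with $f\prec\beta e$ on $\operatorname{gph}K$, keep $F(x,y)$, and let the follower minimize $z$ over

$$\{(y,z)\mid y\in K(x),\ f(x,y)\preceq z\preceq\beta e\}.$$

The new solution sets project onto $E(x)$ and $WE(x)$, and $D$ is unchanged. Rules correspond through $\sigma\mapsto(\sigma,f(x,\sigma))$ and through deletion of $z$. Thus $\eta$, $\bar\eta$ and $\theta_c$ are unchanged. The perturbations, however, may now use the variable $z$.

We first correct an approximate rule so that it meets efficient targets exactly.

**Lemma 3.3.** *Let $P$ be convex and satisfy (A) or (B). Let $W\subset\operatorname{gph}M$ be compact and let $\delta>0$. There is $\epsilon>0$ such that every $\epsilon$-rule $\sigma$ admits a continuous map $\tau:W\to\mathbb R^n$ with the following properties:*

(i) *$\|\tau(x,w)-\sigma(x,w)\|<\delta$ and $f(x,\tau(x,w))=w$ on $W$;*

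(ii) *$f(x,K'(x))=N(x)$, where $K'(x)=\operatorname{conv}\big(K(x)\cup\{\tau(x,w)\mid(x,w)\in W\}\big)$.*

*Proof.* For $(x,w)\in W$, the function $f(x,\cdot)$ equals $w$ on the convex set $L(x,w)$. We also use the following observation:

$(*)$ If $\epsilon_k\to0$, $(x_k,w_k)\in W$ and $y_k\in L(x_k,w_k+\epsilon_ke)$, then a subsequence of $(x_k,w_k,y_k)$ converges to some $(x,w,y)$ with $(x,w)\in W$ and $y\in L(x,w)$.

*Case (A).* Let $\Pi(x)$ be the orthogonal projection onto $Z(x)^\perp$. Since $Z$ has closed graph and constant dimension, $\Pi$ is continuous.

Let $(x,w)\in W$ and $y,y'\in L(x,w)$. Each $f_i(x,\cdot)$ is constant on $[y,y']$, and by analyticity on the line through this segment. A finite convex function that is constant on one line is constant on each parallel line [16, Theorem 8.6]. Hence $y-y'\in Z(x)$.

Therefore $\xi(x,w)=\Pi(x)y$ does not depend on the choice of $y\in L(x,w)$. The map $\xi$ has compact graph, so it is continuous on $W$. Put

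$$\tau(x,w)=\sigma(x,w)-\Pi(x)\sigma(x,w)+\xi(x,w).$$

By $(*)$, we have $\|\tau-\sigma\|<\delta$ for all $\epsilon$-rules once $\epsilon$ is small. Moreover $\tau(x,w)\in L(x,w)+Z(x)$. This gives $f(x,\tau(x,w))=w$ and $K'(x)\subset K(x)+Z(x)$, which implies (ii).

*Case (B).* Now $L$ is continuous on $D$ with compact convex values. Let $\tau(x,w)$ be the projection of $\sigma(x,w)$ onto $L(x,w)$. Then $\tau$ is continuous and $K'=K$. The estimate in (i) follows from $(*)$ and lower semicontinuity. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold and let $0<\delta<1$. There is $\epsilon>0$ such that every $\epsilon$-rule $\sigma$ admits a convex program $P'=(F,f',K')$ with*

$$K(x)\subset K'(x)\ \text{ for all }x,\qquad d(P',P)\le\delta,\qquad \operatorname{gph}WE'\subset R(\sigma)_{+\delta}.$$

*In cases (B) and (C) one can take $K'=K$.*

*Proof.* In case (C), let $\mu(x)=\min N(x)$ and $s(x)=\sigma(x,\mu(x))$. Put $K'=K$ and

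$$f'(x,y)=\max\{f(x,y),\mu(x)+\epsilon\}+\epsilon\|y-s(x)\|.$$

Then $WE'(x)=\{s(x)\}$ and $d(P',P)\le\epsilon(1+\operatorname{diam}Y)$. We treat cases (A) and (B) in three steps.

*Step 1: a compact family of efficient targets.* Let $\Phi(w)=\sum_i\exp(w_i)$ and $\varphi(x,y)=\Phi(f(x,y))$. The functions $\varphi(x,\cdot)$ are convex and uniformly bounded on bounded sets. They therefore have a common Lipschitz constant on $Y$. Let $\ell$ be strictly larger than this constant, and choose $\rho>0$ with

$$\rho\Big(\max_{X\times Y}\varphi+\ell\operatorname{diam}Y\Big)\le\delta.\tag{3}$$

For $\lambda\in\Delta_p$, the function $\psi_\lambda(w)=\lambda^\top w+\rho\Phi(w)$ is strictly convex and strictly increasing in each coordinate. Since $N(x)+\mathbb R_+^p$ is convex, $\psi_\lambda$ has a unique minimizer $w(x,\lambda)$ over $N(x)$. This minimizer lies in $M(x)$ and is continuous in $(x,\lambda)$.

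Let $W(x)=w(x,\Delta_p)$. Lemma 3.3, applied to the graph of $W$, provides $\epsilon$, and then $\tau$ and $K'$ for each $\epsilon$-rule $\sigma$. Put $\Sigma(x)=\tau(x,W(x))$. The mapping $K'$ is continuous, its values lie in $Y$, and $d_H(K'(x),K(x))\le\delta$.

*Step 2: a convex function touching $\varphi$ exactly on $\Sigma$.* Define

$$G(x)=\operatorname{conv}\{(\tau(x,w),\Phi(w))\mid w\in W(x)\},\qquad h(x,y)=\min_{(y',r)\in G(x)}\big(r+\ell\|y-y'\|\big).$$

The mapping $G$ is continuous with compact convex values. Hence $h$ is continuous, and convex in $y$. We claim that for $y\in Y$,

$$h(x,y)\ge\varphi(x,y),\quad\text{with equality if and only if }y\in\Sigma(x).\tag{4}$$

Write a minimizing pair as a convex combination $(y',r)=\sum_ja_j(\tau(x,w^j),\Phi(w^j))$ with all $a_j>0$. Convexity gives $f(x,y')\preceq\sum_ja_jw^j$. Therefore

$$\varphi(x,y)\le\varphi(x,y')+\ell\|y-y'\|\le\Phi\Big(\sum_ja_jw^j\Big)+\ell\|y-y'\|\le r+\ell\|y-y'\|.$$

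The first inequality is strict unless $y=y'$. The last is strict unless all $w^j$ coincide. So equality forces $y\in\Sigma(x)$. Conversely, $y=\tau(x,w)$ gives $h(x,y)\le\Phi(w)=\varphi(x,y)$. This proves (4).

*Step 3: the perturbed follower.* Put $f'=f+\rho he$. Then $P'$ is convex, and (3) gives $d(P',P)\le\delta$. For $\lambda\in\Delta_p$ and $y\in K'(x)$, (4) and Lemma 3.3(ii) yield

$$\lambda^\top f'(x,y)\ge\psi_\lambda(f(x,y))\ge\psi_\lambda(w(x,\lambda)).$$

Both are equalities at $y=\tau(x,w(x,\lambda))$. Thus every minimizer of $\lambda^\top f'(x,\cdot)$ over $K'(x)$ satisfies $h=\varphi$, and so lies in $\Sigma(x)$. By Lemma 3.1(iv), $WE'(x)\subset\Sigma(x)$. Lemma 3.3(i) now gives the required inclusion. ∎

## 4. Stability for semivectorial bilevel programs.

### 4.1. Limits of the value functions.

We start with arbitrary perturbations, which serve as a point of comparison.

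**Theorem 4.1.** *For every program $P$, with $P'$ ranging over all programs,*

$$\liminf_{P'\to P}\theta(P')=\liminf_{P'\to P}\bar\theta(P')=\bar\theta(P),\qquad\limsup_{P'\to P}\theta(P')=\limsup_{P'\to P}\bar\theta(P')=\theta_a.$$

*Proof.* The lower limits follow from Lemma 3.1(ii), together with Lemma 3.1(iii) applied at a minimizer of $F$ over $\operatorname{gph}WE$.

Let $P_k\to P$ and $y_0\in L(x,w)$. Choose $y_k\in K_k(x)$ with $y_k\to y_0$. By Lemma 3.1(i) there is $y_k'\in E_k(x)$ with $f_k(x,y_k')\preceq f_k(x,y_k)$. All cluster points of $y_k'$ lie in $L(x,w)$. Hence $\limsup\theta(P_k)\le\max_{L(x,w)}F(x,\cdot)$, and so $\limsup\theta(P_k)\le\theta_a$.

Conversely, let $f'=f+\delta\max\{0,\theta_a-F\}e$ with $\delta>0$. Suppose $y\in K(x)$ and $F(x,y)<\theta_a$. By (1), some $y'\in L(x,f(x,y))$ has $F(x,y')\ge\theta_a$. Then $f'(x,y')\preceq f(x,y)\prec f'(x,y)$, so $y\notin WE'(x)$. Thus $\bar\theta(F,f',K)\ge\theta_a$ for every $\delta>0$. ∎

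**Theorem 4.2.** *Let $P$ be convex and let $P'$ range over convex programs. Then both lower limits in Theorem 4.1 still equal $\bar\theta(P)$, and*

$$\limsup_{P'\to P}\bar\theta(P')\le\limsup_{P'\to P}\theta(P')\le\theta_c.$$

*Under Assumption 3.1, both inequalities are equalities.*

*Proof.* The perturbation used for the lower limits preserves convexity. Let $\omega$ be a modulus of continuity of $F$ on $X\times Y$.

If $P_k\to P$, then for all $\epsilon,\delta>0$ and large $k$, Theorem 3.2 gives

$$v_\epsilon\ge\inf_{R(\sigma_k)}F\ge\theta(P_k)-d(P_k,P)-\omega(\delta).$$

Hence $\limsup\theta(P_k)\le\theta_c$.

Now let Assumption 3.1 hold. Given $\delta\in(0,1)$, take $\epsilon$ from Theorem 3.4. Since $v_\epsilon\ge\theta_c$, some $\epsilon$-rule has $F\ge\theta_c-\delta$ on its range. The resulting program satisfies $d(P',P)\le\delta$ and $\bar\theta(P')\ge\theta_c-\delta-\omega(\delta)$. Let $\delta\to0$. ∎

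**Corollary 4.3.** *A program is stable among all programs if and only if $\theta_a=\bar\theta(P)$. For a convex program, the condition $\theta_c=\bar\theta(P)$ is sufficient for stability among convex programs, and it is necessary under Assumption 3.1. It is always necessary and sufficient for stability of the epigraph form among convex programs. The same statements hold for continuity of $\bar\theta$.*

*Proof.* Combine Theorems 4.1 and 4.2 with Remark 2. ∎

The two values agree for an important class of leaders, which includes the linear ones.

**Proposition 4.4.** *For a convex program, $\theta_c\le\theta_a$. Equality holds if every $F(x,\cdot)$ is quasiconcave.*

*Proof.* For $(x,w)\in D$ we have $v_\epsilon\le\max_{L(x,w+\epsilon e)}F(x,\cdot)$. Letting $\epsilon\downarrow0$ gives the inequality.

For the second claim, fix $\kappa<\theta_a$ and $\epsilon>0$. The sets

$$\{y\in K(x)\mid f(x,y)\prec w+\epsilon e,\ F(x,y)>\kappa\},\qquad(x,w)\in D,$$

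are nonempty and convex. Projecting a point of one of them onto $K(x)$ gives a local continuous selection. A partition of unity combines these selections into an $\epsilon$-rule, so $v_\epsilon\ge\kappa$. ∎

### 4.2. Stability of solutions.

This subsection covers two settings at once. In the first, the class consists of all programs and $\theta^\sharp=\theta_a$. In the second, the class consists of convex programs, $P$ satisfies Assumption 3.1, and $\theta^\sharp=\theta_c$. Put

$$\Omega^\sharp=\{x\in X\mid\bar\eta(x)\le\theta^\sharp\}.$$

**Theorem 4.5.** *In either setting the following hold.*

(i) *If $P_k\to P$ in the class, $x_k\in\Omega(P_k)\cup\bar\Omega(P_k)$ and $x_k\to x$, then $x\in\Omega^\sharp$.*

(ii) *For each $x_0\in\Omega^\sharp$ there is a sequence $P_k\to P$ in the class such that $\Omega(P_k)$ and $\bar\Omega(P_k)$ are nonempty and converge to $\{x_0\}$ in the Hausdorff distance.*

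*Proof.* (i) Choose $y_k\in WE_k(x_k)$ with $F_k(x_k,y_k)\le\theta(P_k)+1/k$. A cluster point $y$ belongs to $WE(x)$, and $F(x,y)\le\theta^\sharp$ by Theorem 4.1 or 4.2.

(ii) Choose $y_0\in WE(x_0)$ with $F(x_0,y_0)\le\theta^\sharp$, and let $0<\delta<1$. The preceding proofs provide $P'=(F,f',K')$ in the class with

$$K\subset K',\qquad d(P',P)\le\delta,\qquad\bar\theta(P')\ge\theta^\sharp-\delta.$$

In the first setting $K'=K$. Put $\chi(x)=\max\{0,1-\|x-x_0\|/\delta\}$ and

$$f''=\chi\,(f+\delta\|y-y_0\|^2e)+(1-\chi)f'.$$

Let $K''=K$ in the first setting and $K''=\chi K+(1-\chi)K'$ in the second. Then $K\subset K''\subset K'$. By Lemma 3.1(iii), $y_0\in E''(x_0)$. Consequently

$$\kappa:=\theta(F-3\delta\chi,f'',K'')\le\theta^\sharp-3\delta.$$

To make this infimum attained, put $q(s)=s-\min\{\delta,\max\{0,s-\kappa\}\}$ and $F''=q\circ(F-3\delta\chi)$. The function $q$ is nondecreasing and equals $\kappa$ on $[\kappa,\kappa+\delta]$. So $P''=(F'',f'',K'')$ has $\theta(P'')=\kappa$ and $\Omega(P'')\ne\emptyset$.

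If $\|x-x_0\|\ge\delta$, the lower level of $P''$ at $x$ is that of $P'$. Then $\bar\eta''(x)\ge\theta^\sharp-2\delta>\kappa$. Hence both solution sets of $P''$ lie within $\delta$ of $x_0$. Finally, $P''$ belongs to the class and $d(P'',P)=O(\delta)$. ∎

**Corollary 4.6.** *In either setting, and relative to its class, the following hold.*

(i) *$\Omega$ has closed graph at $P$ if and only if $\Omega(P)=\Omega^\sharp$. The same is true of $\bar\Omega$.*

(ii) *$\bar\Omega$ is l.s.c. at $P$ if and only if $\Omega^\sharp$ is a singleton. If $\Omega(P)\neq\emptyset$, the same is true of $\Omega$ restricted to the programs at which it is nonempty.*

*Proof.* By Theorem 4.5, $\Omega^\sharp$ contains $\Omega(P)\cup\bar\Omega(P)$ and is exactly the set of limits of perturbed solutions. This gives (i). If $\Omega^\sharp$ is a singleton, compactness of $X$ forces all perturbed solutions to converge to it. Otherwise, take a solution $x$ of $P$ and apply Theorem 4.5(ii) to a point of $\Omega^\sharp\setminus\{x\}$. ∎

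The following example answers the first half of the question in the introduction.

**Example 1.** Let $X=[0,1]$ and

$$K(x)=\{y\in\mathbb R^2\mid|y_1|+|y_2|\le1\},\qquad f=(y_1,-y_1)^\top,\qquad F=x+(y_1-y_2)^2.$$

Then $E=WE=K$, $\bar\eta(x)=x$ and $\theta=\bar\theta=0$.

For the objective $f+ty_2e$, the weakly efficient points lie on the lower boundary of $K$ when $t>0$, and on the upper boundary when $t<0$. These boundaries share only the points $(\pm1,0)$. Thus $E$ and $WE$ fail to be l.s.c. at $t=0$ for every $x$, and each optimal response is destroyed by one sign of $t$. The upper semicontinuity theorems of [11] do not apply.

Now let $\sigma$ be an $\epsilon$-rule with $\epsilon<1/2$. Along the path $s\mapsto\sigma(0,(s,-s))$, the quantity $y_1-y_2$ is negative at $s=-1$ and positive at $s=1$. It must vanish somewhere, so $\theta_c=0$. Under every convex perturbation, the values converge to $0$ and the leader's solutions converge to $x=0$.

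On the other hand, $(y_1-y_2)^2$ has maximum $1$ on each vertical section of $K$, so $\theta_a=1$. Under arbitrary perturbations, every point of $X$ is a limit of optimal decisions.

### 4.3. Decidability of stability.

From now on, stability means stability among convex programs. Example 1 rests on connectedness. One more leader variable or objective brings in the fundamental group.

We use the following form of the Novikov–Boone theorem (see [18]): *there is a finite simplicial complex $\mathcal S$ for which no algorithm decides whether a given closed edge path is null-homotopic.*

**Theorem 4.7.** *Let $m\ge0$, $p\ge1$ and $m+p\ge3$. There are an integer $n$, a linear map $f:\mathbb R^n\to\mathbb R^p$, a convex piecewise linear function $F:\mathbb R^n\to\mathbb R$, and a computable sequence of polytopes in $\mathbb R^m\times\mathbb R^n$, all rational, with the following properties. If one of these polytopes is taken as $\operatorname{gph}K$, with $X$ its projection, then:*

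(i) *every feasible point is efficient, and $\theta=\bar\theta=0$;*

(ii) *either $\theta_c=0$ and the program is stable, or $\theta_c=1$ and it is unstable.*

*No algorithm decides, given the polytope, which alternative in (ii) holds.*

*Proof.* *The leader's objective.* Let $\mathcal S$ have $\nu$ vertices, and realize it as a union $|\mathcal S|$ of faces of $\Delta_\nu$. Write $y=(u,z)\in\mathbb R^2\times\mathbb R^\nu$, and put

$$\mu(z)=\max_{S\in\mathcal S}\sum_{j\in S}z_j,\qquad F(z)=\max\{0,\,1-2\nu(1-\mu(z))\}.$$

We have $0\le F\le1$ on $\Delta_\nu$, and $F=1$ on $|\mathcal S|$. Let $O=\{z\in\Delta_\nu\mid F(z)>0\}$.

For $z\in O$, all coordinates outside some face of $\mathcal S$ are smaller than $1/(2\nu)$, while some coordinate is at least $1/\nu$. Normalizing the vector $(\max\{0,z_j-1/(2\nu)\})_j$ therefore defines a continuous map $O\to|\mathcal S|$. This map sends each face of $\mathcal S$ into itself, so its restriction to $|\mathcal S|$ is homotopic to the identity. Hence

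$$\text{a loop in }|\mathcal S|\text{ that is null-homotopic in }O\text{ is null-homotopic in }|\mathcal S|.\tag{5}$$

Since $|\mathcal S|$ has loops that are not null-homotopic, $O\ne\Delta_\nu$.

*The follower.* Let $v^1,\dots,v^q,v^1$ be a closed edge path, with vertices repeated if necessary so that $q\ge3$. Compute a rational convex polygon $Q$ with consecutive vertices $a^1,\dots,a^q$ and with $0$ in its interior. Let $\gamma:\partial Q\to|\mathcal S|$ be affine on each edge, with $\gamma(a^j)=v^j$. Define

$$C=\operatorname{conv}\big(\{(a^j,v^j)\mid1\le j\le q\}\cup(\{0\}\times\Delta_\nu)\big),\qquad C_u=\{z\mid(u,z)\in C\}.$$

For $a\in\partial Q$ and $0\le r\le1$ we have

$$C_a=\{\gamma(a)\},\qquad C_{ra}\supset r\gamma(a)+(1-r)\Delta_\nu.\tag{6}$$

Let $k=\min\{m,2\}$, so that $p\ge3-k$. Put

$$\operatorname{gph}K=\{(x,u,z)\mid(u,z)\in C,\ \ x_i=u_i\ (i\le k),\ \ 0\le x_i\le1\ (i>k)\}.$$

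As objectives take the $2-k$ coordinates $u_i$ with $i>k$, then the negative of their sum, and then zeros. Assumption 3.1 holds by Remark 1. The objectives add up to zero, so every feasible point is efficient. As $\{0\}\times\Delta_\nu\subset C$ and $O\ne\Delta_\nu$, statement (i) follows.

*If $\gamma$ is null-homotopic, then $\theta_c=1$.* Extend $\gamma$ to a continuous map $\Gamma:Q\to|\mathcal S|$, and fix $r_0\in(0,1)$. For $u=ra$ with $a\in\partial Q$, put

$$\zeta(u)=\begin{cases}\gamma(a),&r_0\le r\le1,\\ r\gamma(a)+(1-r)\Gamma(u/r_0),&0\le r\le r_0.\end{cases}$$

The map $\zeta$ is continuous, $\zeta(u)\in C_u$ by (6), and $\mu(\zeta(u))\ge1-r_0$.

For $(x,w)\in D$, let $u(x,w)$ be the point of least norm in $\{u\in Q\mid u_i=x_i\ (i\le k),\ f(u)\preceq w\}$. It depends continuously on $(x,w)$ by [19]. Then $(u(x,w),\zeta(u(x,w)))$ is an $\epsilon$-rule for every $\epsilon$, and $F\ge1-2\nu r_0$ on its range. Letting $r_0\to0$ gives $\theta_c=1$.

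*If $\theta_c>0$, then $\gamma$ is null-homotopic.* For each $\epsilon$ choose an $\epsilon$-rule $\sigma_\epsilon$ with $F>0$ on its range. For $u\in Q$, put $x(u)=(u_1,\dots,u_k,0,\dots,0)$. Then $L(x(u),f(u))=\{u\}\times C_u$.

The $z$-component of $\sigma_\epsilon(x(u),f(u))$ defines a continuous map $\zeta_\epsilon:Q\to O$. By (6) and compactness, $\zeta_\epsilon\to\gamma$ uniformly on $\partial Q$ as $\epsilon\to0$. For small $\epsilon$, the straight-line homotopy between these two loops stays in $O$. Hence $\gamma$ is null-homotopic in $O$, and by (5) in $|\mathcal S|$.

These two implications and Corollary 4.3 prove (ii). They also show that the program is stable exactly when the edge path is not null-homotopic, which is undecidable. ∎

**Remark 3.** For these programs, no first-order condition over the real field that can be computed from the data is equivalent to stability, since Tarski's algorithm would decide it. For example, for each $j$, one of the programs is unstable although its value is continuous under all convexity-preserving perturbations of $f$ by polynomials of degree at most $j$.

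It remains to treat $m+p\le2$. Let $P$ be convex and semialgebraic, with data given by formulas with rational coefficients. We reduce (2) to a problem with one real parameter $b\in B$.

- If $p=1$, let $B=X$ (or $B=\{0\}$ if $m=0$), $K_b=K(b)$ and $g(b,y)=f(b,y)$.
- If $(m,p)=(0,2)$, choose a rational $R\ge\max_K|f_1-f_2|$. Let $B=[-R,R]$, $K_b=K$ and $g(b,y)=\max\{f_1(y)-b,f_2(y)\}$.

We regard $F$ as a function of $(b,y)$, and put

$$g_*(b)=\min_{K_b}g(b,\cdot),\qquad T_\epsilon(b)=\{y\in K_b\mid g(b,y)\le g_*(b)+\epsilon\}.$$

Then

$$v_\epsilon=\sup\Big\{\min_{b\in B}F(b,s(b))\ \Big|\ s\text{ is a continuous selection of }T_\epsilon\Big\}.\tag{7}$$

Indeed, a rule yields a selection when evaluated at the target $g_*(b)$ in the first case, and at $(b+g_*(b),g_*(b))$ in the second. Conversely, a selection yields the rule $\sigma(x,w)=s(x)$ in the first case. In the second case it yields $\sigma(w)=s(b)$, where $b$ is the point of $B$ nearest to $w_1-w_2$. This is an $\epsilon$-rule because $(b+g_*(b),g_*(b))\preceq w$ for $w\in D$.

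A *track* is a compact subset of $B\times\mathbb R^n$ whose fiber over each $b\in B$ is nonempty and connected. Let $C^\kappa=\{(b,y)\mid y\in T_0(b),\ F(b,y)\ge\kappa\}$.

**Lemma 4.8.** *In this situation, $\theta_c\ge\kappa$ if and only if $C^\kappa$ contains a track.*

*Proof.* Both conditions can be checked on each of the finitely many components of $B$, so we assume that $B$ is an interval.

Suppose $\theta_c\ge\kappa$. By (7), there are continuous selections $s_k$ of $T_{1/k}$ along which $F\ge\kappa-1/k$. Pass to a subsequence such that, for each closed rational interval $I$ meeting $B$, the graphs of $s_k$ over $I\cap B$ converge in $d_H$ to a compact connected set $\Gamma_I$. The limit $\Gamma$ of the full graphs lies in $C^\kappa$. Its part over $b$ is $\bigcap_j\Gamma_{I_j}$, where the $I_j$ decrease to $b$ and contain $b$ in their interiors. This nested intersection is nonempty and connected, so $\Gamma$ is a track.

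Conversely, let $\Gamma\subset C^\kappa$ be a track and let $\epsilon>0$. Let $O$ be the set of all $(b,y)\in B\times\mathbb R^n$ such that the projection $y'$ of $y$ onto $K_b$ satisfies $g(b,y')<g_*(b)+\epsilon$ and $F(b,y')>\kappa-\epsilon$. This is a relatively open set containing $\Gamma$. Hence each point of $B$ has a neighborhood $J$ in $B$, and there is an open connected set $V$, such that $J\times V\subset O$ and $V$ contains all fibers of $\Gamma$ over $J$.

Divide $B$ into finitely many intervals, each contained in such a $J$. Choose a point of $\Gamma$ over each division point, and join consecutive points by a path in the corresponding $V$. Projecting onto $K_b$ gives a continuous selection of $T_\epsilon$ along which $F>\kappa-\epsilon$. By (7), $\theta_c\ge\kappa$. ∎

We also need quantifier elimination, the computability of connected components, and Hardt's triviality theorem; see [1]. The last states that a semialgebraic family of sets is semialgebraically a product over each piece of some finite semialgebraic partition of its parameter space. It holds over the real algebraic numbers, so a trivialization can be found by testing candidates with quantifier elimination. Consequently one can compute a formula expressing that two points lie in the same component of a member of the family.

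**Theorem 4.9.** *If $m+p\le2$, then $\theta_c$ is a real algebraic number that can be computed from the data of a convex semialgebraic program. Hence stability is decidable for such programs satisfying Assumption 3.1.*

*Proof.* Again we may assume that $B$ is an interval. Apply Hardt's theorem to the fibers of $C^\kappa$, with parameters $(\kappa,b)$. A cylindrical decomposition of the parameter plane gives a computable integer $r$ with the following property. For every $\kappa$, the set $B$ splits into at most $r$ points and open intervals $I$, over each of which $C^\kappa$ is a product.

Suppose $\Gamma\subset C^\kappa$ is a track. Its part over a piece $I$ is connected, because its projection onto $I$ is a closed surjection with connected fibers. This part therefore lies in one component $A_I$ of $C^\kappa\cap(I\times\mathbb R^n)$.

We claim that $\bigcup_IA_I$ is again a track. Its fibers are nonempty and connected by the product structure. To see that it is closed, let $b$ be an endpoint of an open piece $I$. The limit points of $A_I$ over $b$ form a nested intersection of compact connected sets, so they form a connected subset of $C^\kappa$. This subset meets $\Gamma$, and hence lies in $A_{\{b\}}$.

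By Lemma 4.8, $\theta_c\ge\kappa$ holds exactly when there are a splitting of $B$ into at most $r$ points and open intervals, and one component over each piece, whose union is a track. Each component is specified by one of its points, so these unions form a computable semialgebraic family. By the facts recalled above, being a track is a computable first-order condition on that family. Thus $\{\kappa\mid\kappa\le\theta_c\}$ is a computable semialgebraic set, which determines $\theta_c$.

The number $\bar\theta(P)$ is computable by quantifier elimination. By Corollary 4.3, comparing the two numbers decides stability. ∎

## 5. Conclusions.

A semivectorial bilevel program with a convex follower can be stable although the follower's solution mappings are not lower semicontinuous at any leader decision. Under Assumption 3.1, the exact condition is $\theta_c=\bar\theta$, and the same number $\theta_c$ determines all limits of the leader's solutions. For semialgebraic programs satisfying that assumption, the condition is decidable precisely when $m+p\le2$.

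One case is left open. For a convex follower with several objectives that satisfies neither (A) nor (B), we proved that $\theta_c$ is an upper bound, and that it is exact for the epigraph form. We do not know whether it is always exact without the auxiliary variables.
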